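# A short proof of the uniform consistency of a bidimensional kernel estimator of poverty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the uniform almost sure consistency of the kernel estimator proposed by Ciss, Dia and Diakhaby (2014) for the bidimensional Foster–Greer–Thorbecke index. We assume independent observations with a common density, an integrable kernel of bounded variation and of integral one, and nonrandom bandwidths tending to zero. The original smoothness conditions on the density and the lower bound on the bandwidths are not needed, and the convergence is uniform over all poverty lines and all nonnegative aversion parameters. Under the same assumptions we obtain uniform mean square consistency and the asymptotic variance. For the Gaussian kernel, this variance differs from the published expression.

**Résumé.** Nous donnons une preuve courte de la convergence uniforme presque sûre de l'estimateur à noyau de Ciss, Dia et Diakhaby (2014). Les observations sont indépendantes et de même densité, le noyau est intégrable, à variation bornée et d'intégrale un, et les fenêtres, non aléatoires, tendent vers zéro. Sous ces seules hypothèses, la convergence est uniforme par rapport aux seuils de pauvreté et aux paramètres d'aversion positifs ou nuls. Nous obtenons aussi la convergence uniforme en moyenne quadratique et la variance asymptotique.

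**Key words:** Bidimensional FGT index; Kernel estimator; Uniform almost sure consistency; Asymptotic variance.

**AMS 2010 Mathematics Subject Classification:** 62G05; 62G20; 60F15; 91B82.

## 1. Introduction

Duclos *et al.* (2006) extended the poverty measures of Foster *et al.* (1984) to two indicators of well-being. Let $(X,Y)$ be a pair of nonnegative random variables with distribution function $F$ and density $f$. For $s>0$ and $a\ge 0$, put

$$g_{s,a}(x)=(1-x/s)^a\quad\text{if }0\le x\le s,\qquad g_{s,a}(x)=0\quad\text{otherwise},$$

with $0^0=1$. Given poverty lines $z=(z_1,z_2)\in(0,\infty)^2$ and aversion parameters $\alpha=(\alpha_1,\alpha_2)\in[0,\infty)^2$, the index is

$$P(z,\alpha)=\mathbb E\big[g_{z_1,\alpha_1}(X)\,g_{z_2,\alpha_2}(Y)\big].\tag{1}$$

Let $(X_k,Y_k)$, $k\ge1$, be independent copies of $(X,Y)$, and let $h_1=h_1(n)$ and $h_2=h_2(n)$ be positive nonrandom sequences tending to zero. From a Riemann sum of the kernel density estimator, Ciss *et al.* (2014) obtained the statistic

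$$P_n(z,\alpha)=\frac1n\sum_{k=1}^n\sum_{i,j\ge0}g_{z_1,\alpha_1}(ih_1)\,g_{z_2,\alpha_2}(jh_2)\,K\Big(\frac{X_k}{h_1}-i\Big)K\Big(\frac{Y_k}{h_2}-j\Big).\tag{2}$$

(Their formula (3) has $i$ in the last factor, a misprint for the $j$ used in their proof.) Their main result, Theorems 1 and 2 of that paper, is that $P_n(\cdot,\alpha)\to P(\cdot,\alpha)$ almost surely, uniformly on bounded rectangles. They assume that $K$ has bounded variation, that $f$ is uniformly continuous or has an integrable derivative, and that

$$nh_1^2h_2^2/\log\log n\to\infty.\tag{3}$$

The one-dimensional estimator is due to Dia (2008), and the case $0<\alpha<1$ was treated by Ciss *et al.* (2015).

The proof of Ciss *et al.* (2014) estimates the bias uniformly in $z$, by means of Taylor's formula and separate bounds for the boundary cells and the tails of the kernel. It then uses a double integration by parts to bound the random error by a multiple of $(h_1h_2)^{-1}$ times the uniform error of the empirical distribution function. Concluding from this bound takes (3) and the law of the iterated logarithm of Kiefer (1961). Ciss *et al.* (2019) follow the same plan for a bias-reduced estimator in one dimension.

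We need none of these steps. The summands in (2), one for each observation, are bounded independently of the bandwidths. This settles the random error at a fixed point, and it reduces the computation of the mean to counting grid points in an interval. Uniformity then follows from monotonicity. Beyond elementary integration theory, we use only the Borel–Cantelli lemma and Hoeffding's inequality.

The ingredients are classical.

- Writing a poverty index as an average of head-count ratios underlies the dominance results of Atkinson (1987) and Foster and Shorrocks (1988).
- The passage from pointwise to uniform convergence is the argument of Pólya (1920), familiar from the Glivenko–Cantelli theorem.
- Boundedness of the sum of the integer translates of a function is a standard condition in wavelet estimation (Härdle *et al.*, 1998). Giné and Nickl (2010) use positive and negative parts to obtain monotone families when they study the distribution functions of projection estimators.
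- For kernel estimators that are integrated exactly, rather than summed on a grid, uniform consistency goes back to Nadaraya (1964) and Winter (1973).

Our contribution is to combine these ideas for the statistic (2).

Section 2 states the results. Section 3 applies them to the kernel and bandwidths used in the simulations of Ciss *et al.* (2014). Section 4 contains the proofs, that of the main theorem being complete in Subsections 4.1–4.4.

## 2. Convergence of the estimator

The assumptions on the sample and the bandwidths made before (2) remain in force. Of the hypotheses of Ciss *et al.* (2014) we keep two, with their original labels.

**(H₂)** $K$ is Lebesgue integrable on $\mathbb R$ and $\int K=1$.

**(H₄)** $K$ has finite total variation $V$ on $\mathbb R$.

The kernel may change sign. We put $C=\int|K|+V$ and

$$D_n=\sup_{z\in(0,\infty)^2}\ \sup_{\alpha\in[0,\infty)^2}|P_n(z,\alpha)-P(z,\alpha)|.$$

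### 2.1. Uniform almost sure consistency

**Theorem 1.** *Assume H₂ and H₄. For every density $f$ on $[0,\infty)^2$ and all positive nonrandom bandwidths $h_1,h_2\to0$, we have $D_n\to0$ almost surely.*

**Remark 1.** This contains Theorems 1 and 2 of Ciss *et al.* (2014). Their suprema also include the axes $z_1z_2=0$, where $P=0$ and (2) needs a convention. One may set $P_n=0$ there, or define it as the limit when the vanishing coordinates decrease to zero. Neither choice changes $D_n$, since $0\le P(z,\alpha)\le F(z)$ and $F$ is continuous and vanishes on the axes.

The proof uses three lemmas, all under H₂ and H₄.

**Lemma 1.** *For every real $t$, we have $\sum_{i\in\mathbb Z}|K(t-i)|\le C$.*

Let $L$ be $K$, its positive part $K^+$ or its negative part $K^-$. For $h>0$ and $s\in[0,\infty]$, define

$$L_{h,s}(x)=\sum_{i\in\mathbb Z:\ 0\le ih\le s}L(x/h-i).$$

Lemma 1 gives $|L_{h,s}|\le C$. Put

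$$F_n(s,t)=\frac1n\sum_{k=1}^nK_{h_1,s}(X_k)\,K_{h_2,t}(Y_k).$$

**Lemma 2.** *We have $D_n=\sup_{0<s,t<\infty}|F_n(s,t)-F(s,t)|$.*

**Lemma 3.** *For $L,M\in\{K^+,K^-\}$ and fixed $s,t\in[0,\infty]$,*

$$\lim_{n\to\infty}\mathbb E\big[L_{h_1,s}(X)\,M_{h_2,t}(Y)\big]=\Big(\int L\Big)\Big(\int M\Big)F(s,t).$$

### 2.2. Uniform mean square consistency

**Corollary 1.** *Under the assumptions of Theorem 1, $\mathbb E D_n^2\to0$. In particular,*

$$\sup_{z,\alpha}\ \mathbb E\big(P_n(z,\alpha)-P(z,\alpha)\big)^2\to0.$$

The next result is a complement and plays no part in the consistency proofs. Define

$$S(t)=\sum_{i\in\mathbb Z}K(t-i),\qquad \rho=\int_0^1S(t)^2\,dt.$$

**Theorem 2.** *Under the assumptions of Theorem 1, for fixed $z\in(0,\infty)^2$ and $\alpha\in[0,\infty)^2$,*

$$\lim_{n\to\infty}n\operatorname{Var}P_n(z,\alpha)=\rho^2P(z,2\alpha)-P(z,\alpha)^2.$$

**Remark 2.** Since $\int_0^1S=\int K=1$, we have $\rho\ge1$. The sample mean corresponding to (1) has variance $\big(P(z,2\alpha)-P(z,\alpha)^2\big)/n$. Under our assumptions, the asymptotic variance of $P_n$ is therefore never smaller than that of this sample mean.

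**Remark 3.** Ciss *et al.* (2014) state their mean square results, Theorems 3 and 4, under a hypothesis H₆ instead of H₄. It bounds the increments of $K(x)K(y)$ by means of a nonincreasing function $\lambda$ that tends to zero at the origin. Read literally, this forces $\lambda\le0$ and makes $K$ constant, contrary to H₂. We therefore keep H₄ in this subsection.

## 3. The setting of the published simulations

The simulations of Ciss *et al.* (2014) use the Gaussian kernel and $h_1=h_2=(n\log n)^{-1/2}$. Here $nh_1^2h_2^2=1/(n\log^2n)$, so (3) fails and their almost sure theorems do not apply. Theorem 1 and Corollary 1 do cover this kernel and these bandwidths, for any density.

Their variance formula has $(\int K^2)^2$ where Theorem 2 has $\rho^2$. It cannot hold for the standard Gaussian kernel: at $\alpha=(0,0)$ it gives

$$F(z)\Big(\frac1{4\pi}-F(z)\Big),$$

which is negative when $F(z)>1/(4\pi)$. For this kernel the Fourier coefficients of $S$ are $e^{-2\pi^2m^2}$. Parseval's identity gives $\rho=\sum_{m\in\mathbb Z}e^{-4\pi^2m^2}$, so that $0<\rho-1<10^{-16}$.

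## 4. Proofs

### 4.1. Proof of Lemma 1

Let $V_i$ be the variation of $K$ on $I_i=[t-i,t-i+1]$. For $u\in I_i$ we have $|K(t-i)|\le|K(u)|+V_i$. Integrate over $u\in I_i$ and sum over $i$. □

### 4.2. Proof of Lemma 2

Let $\nu_0$ be the unit mass at $1$. For $a>0$, let $\nu_a$ be the probability measure with density $a(1-u)^{a-1}$ on $(0,1)$. Then

$$g_{s,a}(x)=\int\mathbf 1\{x\le us\}\,\nu_a(du)\qquad(x\ge0).$$

Substitution in (1) and (2) gives

$$P_n(z,\alpha)-P(z,\alpha)=\iint(F_n-F)(uz_1,vz_2)\,\nu_{\alpha_1}(du)\,\nu_{\alpha_2}(dv).$$

Hence $D_n\le\sup|F_n-F|$. Taking $\alpha=(0,0)$ gives the reverse inequality. □

### 4.3. Proof of Lemma 3

Let $I$ be a bounded interval, of length $|I|$. The substitution $x=h(i+u)$ in the $i$-th term gives

$$\int_IL_{h,s}(x)\,dx=\int_{\mathbb R}L(u)\;h\,\#\{i\in\mathbb Z:\ ih\in[0,s]\cap(I-hu)\}\,du.$$

For any bounded interval $J$, the number $h\,\#\{i:ih\in J\}$ differs from $|J|$ by at most $h$. So the factor multiplying $L(u)$ is at most $|I|+h$, and it tends to $|[0,s]\cap I|$ as $h\to0$. By dominated convergence,

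$$\int_IL_{h,s}\to|[0,s]\cap I|\int L.$$

The same holds for $M$. Thus

$$\iint L_{h_1,s}(x)M_{h_2,t}(y)\,\varphi(x,y)\,dx\,dy\ \longrightarrow\ \Big(\int L\Big)\Big(\int M\Big)\int_0^s\!\!\int_0^t\varphi(x,y)\,dy\,dx\tag{4}$$

whenever $\varphi$ is the indicator of a product of two bounded intervals.

Both sides of (4) are linear in $\varphi$, and both are bounded in absolute value by $C^2\|\varphi\|_1$. Linear combinations of such indicators are dense in $L^1(\mathbb R^2)$, so (4) holds for every integrable $\varphi$. Take $\varphi=f$. □

### 4.4. Proof of Theorem 1

For $L,M\in\{K^+,K^-\}$ and $s,t\in[0,\infty]$, put

$$G_n(s,t)=\frac1n\sum_{k=1}^nL_{h_1,s}(X_k)M_{h_2,t}(Y_k),\qquad G(s,t)=\Big(\int L\Big)\Big(\int M\Big)F(s,t).$$

Since $K=K^+-K^-$ and $\int K=1$, the function $F_n-F$ is a signed sum of the four differences $G_n-G$. By Lemma 2, it suffices to show that each of them tends to zero uniformly, almost surely.

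*Convergence at a point.* The inequality of Hoeffding (1963) states that the average of $n$ independent variables with values in $[0,B]$ deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2/B^2}$. It applies to $G_n(s,t)$ with $B=C^2$, and the bound is summable in $n$ for every $\varepsilon>0$. By the Borel–Cantelli lemma and Lemma 3,

$$G_n(s,t)\to G(s,t)\quad\text{almost surely, for each }(s,t)\in[0,\infty]^2.\tag{5}$$

*Uniformity.* Fix $\varepsilon>0$. As $X$ and $Y$ have no atoms, we can choose $0=s_0<s_1<\dots<s_m=\infty$ so that each interval between consecutive points has probability at most $\varepsilon$ under both marginal laws. From the lower left to the upper right corner of a cell $[s_{p-1},s_p]\times[s_{q-1},s_q]$, the function $G$ then increases by at most $2C^2\varepsilon$.

Because $L,M\ge0$, both $G_n$ and $G$ are nondecreasing in each variable. On a cell, each of them lies between its values at these two corners. Therefore

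$$\sup_{s,t}|G_n(s,t)-G(s,t)|\le\max_{0\le p,q\le m}|G_n(s_p,s_q)-G(s_p,s_q)|+2C^2\varepsilon.$$

The maximum tends to zero almost surely by (5). Letting $\varepsilon$ run through $1,\frac12,\frac13,\dots$ completes the proof. □

### 4.5. Proof of Corollary 1

The function $F_n-F$ is jointly right-continuous on $(0,\infty)^2$. The supremum in Lemma 2 may thus be taken over rational points, and $D_n$ is measurable. Since $D_n\le C^2+1$, the result follows from Theorem 1 by dominated convergence. □

### 4.6. Proof of Theorem 2

For $r=1,2$, write $g_r=g_{z_r,\alpha_r}$ and

$$W_r(x)=\sum_{i\in\mathbb Z}g_r(ih_r)K(x/h_r-i),\qquad U_r(x)=g_r(x)S(x/h_r).$$

These functions are bounded in absolute value by $C$, and

$$n\operatorname{Var}P_n(z,\alpha)=\mathbb E\big[W_1(X)^2W_2(Y)^2\big]-\big(\mathbb EP_n(z,\alpha)\big)^2.\tag{6}$$

By Corollary 1, $\mathbb EP_n(z,\alpha)\to P(z,\alpha)$.

We first replace $W_r$ by $U_r$. Omitting the index $r$ and substituting $x=h(i+u)$ term by term, we get

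$$\|W-U\|_1\le\int|K(u)|\;h\sum_{i\in\mathbb Z}|g(ih)-g(ih+hu)|\,du.$$

The factor multiplying $|K(u)|$ is at most $2(z_r+h)$, because $0\le g\le\mathbf 1_{[0,z_r]}$. It is also at most $2h(|u|+1)$. Indeed, $g$ has total variation $2$, and the intervals with endpoints $ih$ and $ih+hu$ split into $\lfloor|u|\rfloor+1$ families of disjoint intervals, according to the residue of $i$ modulo $\lfloor|u|\rfloor+1$. Dominated convergence gives $\|W-U\|_1\to0$.

If $f_1$ is the density of $X$, then for every $R>0$,

$$\mathbb E|W_1(X)-U_1(X)|\le R\,\|W_1-U_1\|_1+2C\int_{\{f_1>R\}}f_1.$$

Letting $n\to\infty$ and then $R\to\infty$ shows that the left side tends to zero. The same argument applies to $Y$. As all the factors are bounded by $C$,

$$\mathbb E\big[W_1(X)^2W_2(Y)^2\big]=\iint S(x/h_1)^2S(y/h_2)^2\,g_1(x)^2g_2(y)^2f(x,y)\,dx\,dy+o(1).\tag{7}$$

The last step is Fejér's classical averaging argument. Since $S$ is bounded and has period one, $\int_IS(x/h)^2dx\to\rho|I|$ for every bounded interval $I$. The density argument of Subsection 4.3 then yields

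$$\iint S(x/h_1)^2S(y/h_2)^2\,\varphi(x,y)\,dx\,dy\to\rho^2\iint\varphi\qquad\text{for all }\varphi\in L^1(\mathbb R^2).$$

Hence (7) tends to $\rho^2P(z,2\alpha)$, and (6) gives the result. □

## References

Atkinson, A.B., 1987. On the measurement of poverty. *Econometrica*, **55**, 749–764.

Ciss, Y., Deme, E. and Dhaker, H., 2019. Some improvement on non-parametric estimation of income distribution and poverty index. arXiv:1909.06476.

Ciss, Y., Dia, G. and Diakhaby, A., 2014. Bidimensional non-parametric estimation of well-being distribution and poverty index. *Afrika Statistika*, **9**, 695–725.

Ciss, Y., Dia, G. and Diakhaby, A., 2015. Non-parametric estimation of income distribution and poverty index in the unidimensional context with $\alpha\in\,]0,1[$. *C. R. Math. Acad. Sci. Paris*, **353**, 947–952.

Dia, G., 2008. Estimation nonparamétrique de la distribution des revenus et de l'indice de pauvreté. *C. R. Acad. Sci. Paris*, Ser. I, **346**, 907–912.

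Duclos, J.-Y., Sahn, D.E. and Younger, S.D., 2006. Robust multidimensional poverty comparisons. *Economic Journal*, **116**, 943–968.

Foster, J.E., Greer, J. and Thorbecke, E., 1984. A class of decomposable poverty measures. *Econometrica*, **52**, 761–766.

Foster, J.E. and Shorrocks, A.F., 1988. Poverty orderings. *Econometrica*, **56**, 173–177.

Giné, E. and Nickl, R., 2010. Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. *Bernoulli*, **16**, 1137–1163.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A., 1998. *Wavelets, Approximation, and Statistical Applications*. Lecture Notes in Statistics, **129**. Springer, New York.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Kiefer, J., 1961. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, **11**, 649–660.

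Nadaraya, E.A., 1964. Some new estimates for distribution functions. *Theory Probab. Appl.*, **9**, 497–500.

Pólya, G., 1920. Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem. *Math. Z.*, **8**, 171–181.

Winter, B.B., 1973. Strong uniform consistency of integrals of density estimators. *Canad. J. Statist.*, **1**, 247–253.
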